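\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Xc}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}

\title{Tight Generalization Bounds for Voting Classifiers\\ under Every Loss Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the true loss of a voting classifier can exceed its training loss, for every bounded loss function of the margin. The answer is an explicit formula involving only two margin values. It is always an upper bound, and it is tight up to a universal constant when margins are scaled to $[-1/2,1/2]$ and the number of base hypotheses is at least quadratic in the number of samples. For the logistic loss it gives a fast rate with no extra logarithmic factor.
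\end{abstract}

\section{Introduction}
Boosting builds an accurate predictor by taking a weighted vote among many inaccurate ones. Such votes often generalize well even when they have very many terms. The standard explanation, due to Schapire, Freund, Bartlett and Lee~\cite{SFBL}, is based on margins.

Let $\Hc\subseteq\{-1,+1\}^{\Xc}$ be a finite set of at least two base hypotheses. Its convex hull $\Cc(\Hc)$ is the set of voting classifiers, and the margin of $f\in\Cc(\Hc)$ on a labeled point $(x,y)$ is $yf(x)\in[-1,1]$. The training set $S$ consists of $n$ independent samples from a distribution $\Dc$ over $\Xc\times\{-1,+1\}$. For a function $\ell$ of the margin, write
\[
\Lc^\ell_\Dc(f)=\E_{(x,y)\sim\Dc}\,\ell(yf(x)),\qquad
\Lc^\ell_S(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad
\eps=\frac{\ln|\Hc|}{n}.
\]
Throughout, $c>0$ denotes a universal constant that may change from line to line. We quote earlier bounds for a constant failure probability.

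Most of margin theory compares the classification error $\Lc_\Dc(f)=\Pr[yf(x)\le0]$ with the fraction $\Lc_S^\theta(f)$ of training points of margin at most $\theta$. Improving on~\cite{SFBL,Breiman,GZ}, Larsen and Schalburg~\cite{LSvote} proved that for $\theta^2>e\eps$, all voting classifiers satisfy
\begin{equation}\label{eq:LS}
\Lc_\Dc(f)\le\Lc_S^\theta(f)+c\left(\sqrt{\frac{\Lc_S^\theta(f)\ln(e/\Lc_S^\theta(f))\,\eps}{\theta^2}}+\frac{\ln(\theta^2/\eps)\,\eps}{\theta^2}\right).
\end{equation}
This matches the lower bounds of~\cite{GKLMN,GKL}, logarithms included.

Boosting algorithms, however, minimize other functions of the margin, such as the logistic or the squared loss~\cite{FHT}, and they are often evaluated by these losses too. Here much less is known. For an $L$-Lipschitz loss, the contraction inequality~\cite{LT,KP} bounds the gap by $cL\sqrt\eps$, which does not improve when the loss is small. For a nonnegative loss with $M$-Lipschitz derivative, bounded by one on $[-1,1]$, Srebro, Sridharan and Tewari~\cite{SST} proved the optimistic rate
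\begin{equation}\label{eq:SST}
\Lc^\ell_\Dc(f)\le\Lc^\ell_S(f)+c\left(\sqrt{\Lc^\ell_S(f)\,M\eps\ln^3n}+M\eps\ln^3n\right)\qquad(M\ge1).
\end{equation}
These results leave open which losses admit fast rates, which of them must pay a logarithm as in~\eqref{eq:LS}, and whether a loss that varies on many scales must pay several.

\subsection*{Our Contribution}
We answer these questions for all losses at once. A \emph{loss} is any function $\ell:[-1,1]\to[0,B]$ with $\inf\ell=0$ and $\sup\ell=B>0$. It need not be monotone, convex or continuous. For $0<u\le B$, the expected generalization gap at loss level $u$ is
\[
\Gap_\ell(u)=\E_{S\sim\Dc^n}\sup\left\{\big(\Lc^\ell_\Dc(f)-\Lc^\ell_S(f)\big)_+ : f\in\Cc(\Hc),\ \Lc^\ell_\Dc(f)\le u\right\},
\]
where an empty supremum is zero. Put $p_s=u/(u+\ell(s))$. For margins $s,t$ with $\ell(s)>\ell(t)$, define
\begin{equation}\label{eq:Delta}
\Delta_{s,t}(u,\eps)=\big(\ell(s)-\ell(t)\big)\min\left\{p_s,\ \sqrt{\frac{p_s\ln(ep_t/p_s)\,\eps}{(s-t)^2}}\right\},
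\qquad
\Delta_\ell(u,\eps)=\sup_{s,t}\Delta_{s,t}(u,\eps).
\end{equation}
Up to a factor two, $p_s$ is the largest probability that a classifier of loss $u$ can give to the margin $s$. The square root has the same form as the one in~\eqref{eq:LS}. It measures how much a classifier can overfit by moving points between the margins $s$ and $t$. Our main result says that using more than two margins gains only a constant factor.

\begin{theorem}\label{thm:upper}
For every loss $\ell$ and all $\Hc$, $\Dc$ and $n$, the following hold.
\begin{enumerate}
\item[(a)] For every $u\in(0,B]$, we have $\Gap_\ell(u)\le c\,\Delta_\ell(u,\eps)$.
\item[(b)] For $0<\delta<1$, with probability at least $1-\delta$, all $u\in(0,B]$ and all $f\in\Cc(\Hc)$ with $\Lc^\ell_\Dc(f),\Lc^\ell_S(f)\le u$ satisfy
\[
\big|\Lc^\ell_\Dc(f)-\Lc^\ell_S(f)\big|\le c\left(\Delta_\ell(u,\eps)+\sqrt{\frac{uB\ln(e/\delta)}{n}}\right).
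\]
\end{enumerate}
\end{theorem}

The matching lower bound holds for each individual loss.

\begin{theorem}\label{thm:lower}
Let $\ell$ be a loss, let $u\in(0,B]$, and let $n\ge2$ and $N\ge c$ be integers. Let $s,t\in[-1/2,1/2]$ satisfy $\ell(s)>\ell(t)$ and
\begin{equation}\label{eq:range}
\min\left\{n,\ \frac{p_t\ln N}{p_s(s-t)^2}\right\}\le\sqrt N.
\end{equation}
Then there are $\Dc$ and $\Hc$ with $|\Hc|\le N$ such that $\Gap_\ell(u)\ge c^{-1}\Delta_{s,t}(u,\ln(N)/n)$.
\end{theorem}

In particular, if $\ell$ is constant on $[-1,-1/2]$ and on $[1/2,1]$, and $N\ge\max\{c,n^2\}$, then
\[
\sup_{\Dc,\ |\Hc|\le N}\Gap_\ell(u)=\Theta\big(\Delta_\ell(u,\ln(N)/n)\big),
\]
with constants independent of $\ell$. Any loss takes this form if we replace it by $t\mapsto\ell(2t)$, extended by constants, and this changes $\Delta_\ell$ by at most a factor two. So for an arbitrary loss, $\Delta_\ell$ is the order of the gap for votes of total weight two whose output is clipped to $[-1,1]$. Some condition like~\eqref{eq:range} is necessary. For the zero-one loss, $\Delta_\ell$ does not tend to zero with $\eps$, while the gap does for fixed $N$.

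The formula is easy to evaluate.

\begin{corollary}\label{cor:examples}
Let $0<\theta\le1/2$, $0<u\le1$ and $\rho=\eps/\theta^2$. For $\ell(t)=\min\{1,(1-t/\theta)_+\}^q$, up to constants depending on $q$, the value $\Delta_\ell(u,\eps)$ is the minimum of $u$ and
\[
\rho^{q/2}\quad(0<q\le1),\qquad
u^{1-1/q}\sqrt\rho\quad(1\le q<2),\qquad
\sqrt{u\ln(e/u)\rho}\quad(q\ge2).
\]
For the logistic loss $\phi(t)=\ln(1+e^{-t/\theta})$, with $\ell=\phi-\phi(1)$ and $u\ge\phi(1)$, it is $\Theta(\min\{u,\sqrt{u\rho}\})$. Moreover, with probability at least $1-\delta$, all $f\in\Cc(\Hc)$ satisfy
\begin{equation}\label{eq:logistic}
\Lc^\phi_\Dc(f)\le\Lc^\phi_S(f)+c\Big(\sqrt{\Lc^\phi_S(f)\,\kappa}+\kappa\Big),
\qquad \kappa=\frac{\ln|\Hc|}{\theta^2n}+\frac{\ln(e/\delta)}{\theta n}.
\end{equation}
\end{corollary}

Thus the logistic loss avoids the logarithms that are necessary in~\eqref{eq:LS}, and among powers of the ramp, the logarithm appears exactly when $q\ge2$. The case $q=2$ recovers~\eqref{eq:LS} for a fixed $\theta$.

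More generally, suppose that $\sqrt\ell$ is $\sqrt M$-Lipschitz, as it is for nonnegative functions on $\R$ with $M$-Lipschitz derivative. Then $\ell(s)-\ell(t)\le2\sqrt{M\ell(s)}\,|s-t|$ and $p_s\ell(s)\le u$, so
\[
\Delta_\ell(u,\eps)\le2\sqrt{uM\eps\ln(2eB/u)}.
\]
This replaces $\ln^3n$ in~\eqref{eq:SST} by a single logarithm, which by Theorem~\ref{thm:lower} is necessary for $\ell(t)=t^2$.

The same formula governs linear and kernel predictors.

\begin{theorem}\label{thm:hilbert}
Let $\Xc$ be the unit ball of $\ell_2$, replace $\Cc(\Hc)$ by $\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$, and put $\eps=1/n$. Then Theorem~\ref{thm:upper} holds for every Borel loss. If the loss is constant on $[-1,-1/4]$ and on $[1/4,1]$, then for all $u\in(0,B]$ and $n\ge2$, some $\Dc$ has $\Gap_\ell(u)\ge c^{-1}\Delta_\ell(u,1/n)$.
\end{theorem}

Section~\ref{sec:overview} explains the ideas behind Theorem~\ref{thm:upper}. Section~\ref{sec:main} proves it from two lemmas, which are established in Sections~\ref{sec:tree} and~\ref{sec:gauss}. The lower bound is in Section~\ref{sec:lower}. Corollary~\ref{cor:examples} and Theorem~\ref{thm:hilbert} are proved in the appendix.

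\subsection*{Other Related Work}
The analogue of~\eqref{eq:LS} for halfspaces is proved in~\cite{LShalf}, and margin bounds for base classes of finite VC dimension appear in~\cite{HL,Hogsgaard}. Alishahi et al.~\cite{AMOP} study dimension-free relative approximations of regularized classification objectives.

The squared loss has a literature of its own. For Euclidean balls, the single logarithm is Rudelson's lemma~\cite{Rudelson}. For convex hulls, the question is that of restricted isometry of subsampled orthonormal systems, where~\cite{Bourgain,HR,BDJR} decompose the loss into level sets. Burstein, Iosevich and Krause~\cite{BIK} recently saved a further logarithmic factor for Fourier and Hadamard matrices by entropic descent. Our discretization also descends along an entropy potential, and we claim no novelty for that idea.

Covers built from online mistake bounds go back to Zhang~\cite{Zhang}. Strong convexity is used to bound Rademacher averages in~\cite{KST} and to sum over scales in Talagrand's ellipsoid theorem~\cite{Talagrand}. Naming an element by its position in a shared random list is a standard device in communication complexity~\cite{HJMR}. Our lower bound overfits on undersampled points, as in~\cite{GKLMN,GKL}.

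\section{Proof Overview}\label{sec:overview}
This section is informal, and nothing later depends on it.

\subsubsection*{Initial Analysis}
For $a\ge b>0$ define
\[
J(a,b)=J(b,a)=\frac{(a-b)^2}{a}\ln\frac{ea}{b}.
\]
Suppose that $\Delta_\ell(u,\eps)=\eta u$ for a small $\eta$. Unwinding~\eqref{eq:Delta} shows that $\ell+u$ is within a factor $1-\eta$ of a function $\chi$ satisfying $J(\chi(s),\chi(t))\le\beta(s-t)^2$, with $\beta\approx\eta^2u/\eps$. Such a function has slope at most $\sqrt{\beta\chi(t)}$ at $t$. We therefore want a contraction inequality that charges each sample point its own slope, although that slope depends on the classifier.

\subsubsection*{Proof of~\cite{LSvote}}
Larsen and Schalburg replace $f$ by an average of randomly sampled base hypotheses, and apply the ordinary contraction inequality to the discretization error. One scale of discretization suffices, because their loss changes only between the margins $0$ and $\theta$. A general loss changes at many scales. Treating these separately spends both $\ln|\Hc|$ and the variance once per scale.

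\subsubsection*{Our Key Improvements}
We describe $f$ by one run of mirror descent with decreasing step sizes. Stage $j$ approximates the margins to within about $\sqrt{\tau_j}$, where $\tau_j\approx2^{-j}$. Each bit sent in this stage lowers a potential by about $\tau_j$, and all stages draw on the same potential.

The description also gives each point a weight, which estimates its squared slope and never decreases. A stage only needs to be accurate on points whose weight increases, or whose margin is close to $\{\chi\ge\tau_j\}$. The logarithm in $J$ is what makes the total mass of these points summable over $j$.

Finally, we compare the nonlinear process with a Gaussian process that receives fresh linear noise whenever a weight increases. Since the noise is linear, we face a strongly concave maximization problem, where noise costs only its variance. Since weights never decrease, each point is charged once in total.

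\section{Main Proof}\label{sec:main}
\subsection{Preliminaries}
\subsubsection*{A Local Contraction Inequality}
Call a nonempty compact convex set $\Kc\subseteq[-1,1]^n$ \emph{$\Lambda$-regular} if there is a lower semicontinuous $R:\Kc\to[0,\Lambda]$ such that for all $v,v'\in\Kc$ and $\sigma\in[0,1]$,
\[
R(\sigma v+(1-\sigma)v')\le\sigma R(v)+(1-\sigma)R(v')-\tfrac12\sigma(1-\sigma)\|v-v'\|_\infty^2.
\]
If $U$ is concave and continuous and $v^*$ maximizes $U-R$, then letting $\sigma\to0$ gives
\begin{equation}\label{eq:strong}
(U-R)(v)\le(U-R)(v^*)-\tfrac12\|v-v^*\|_\infty^2.
\end{equation}
The margin vectors $(y_if(x_i))_{i\le n}$ of voting classifiers form a $\ln|\Hc|$-regular set. Indeed, let $R(v)$ be the minimum of $\sum_ha_h\ln(|\Hc|a_h)$ over all convex combinations $\sum_ha_hh$ with margin vector $v$. Negative entropy is $1$-strongly convex for $\|\cdot\|_1$ on the simplex, and $\|v-v'\|_\infty\le\|a-a'\|_1$.

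\begin{theorem}\label{thm:contraction}
Let $\Kc$ be $\Lambda$-regular, and let $\chi_1,\dots,\chi_n:[-1,1]\to(0,\infty)$ satisfy $J(\chi_i(s),\chi_i(t))\le\beta(s-t)^2$ for all $s,t$. Let $T\subseteq\Kc$ be nonempty, with $\sum_i\chi_i(v_i)\le V$ for all $v\in T$. Then for independent standard Gaussians $g_i$,
\[
\E\sup_{v\in T}\sum_{i=1}^ng_i\chi_i(v_i)\le c\sqrt{\beta V(\Lambda+1)}.
\]
\end{theorem}

We first deduce Theorem~\ref{thm:upper} from this inequality, and then prove the inequality in Section~\ref{sec:core}.

\subsubsection*{Statement Reduction}
By scaling $\ell$ and $u$, assume $B=1$, and write $\Delta(u)=\Delta_\ell(u,\eps)$. With $a=\ell(s)+u$ and $b=\ell(t)+u$, definition~\eqref{eq:Delta} reads
\begin{equation}\label{eq:DeltaJ}
\frac{\Delta_{s,t}(u,\eps)}{u}=\min\left\{\frac{a-b}{a},\ \sqrt{\frac{\eps J(a,b)}{u(s-t)^2}}\right\}.
\end{equation}
Hence $\Delta(u)/u$ is nonincreasing. Taking $\ell(s)\to1$ and $\ell(t)\to0$ in~\eqref{eq:Delta} also gives
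\begin{equation}\label{eq:floor}
\Delta(u)\ge\tfrac13\min\left\{u,\sqrt{u\ln(e/u)\eps}\right\}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Suppose that $\eta=\Delta(u)/u\le1/2$, and put $\beta=\eta^2u/\eps$. There is a continuous $\chi$ with $(1-\eta)(\ell+u)\le\chi\le\ell+u$ and $J(\chi(s),\chi(t))\le13\beta(s-t)^2$ for all $s,t$.
\end{lemma}
\begin{proof}
Define $\sqrt{\chi(s)}=\inf_t\big(\sqrt{\ell(t)+u}+\sqrt\beta\,|s-t|\big)$. Then $\chi\le\ell+u$, and $\sqrt\chi$ is $\sqrt\beta$-Lipschitz. Let $a=\ell(s)+u$ and $b=\ell(t)+u$. By~\eqref{eq:DeltaJ},
\begin{equation}\label{eq:dichotomy}
b\ge(1-\eta)a\qquad\text{or}\qquad J(a,b)\le\beta(s-t)^2.
\end{equation}
Since $(\sqrt a-\sqrt b)^2\le J(a,b)$, every term in the infimum is at least $\sqrt{(1-\eta)a}$.

Now let $a'=\chi(s)\ge b'=\chi(t)$. If $a'\le8b'$, then
$J(a',b')\le4\ln(8e)(\sqrt{a'}-\sqrt{b'})^2\le13\beta(s-t)^2$.
Otherwise $a\ge a'>8b'\ge4b$, so the second alternative in~\eqref{eq:dichotomy} holds. In that case $J(a',b')\le a\ln(2ea/b)\le4J(a,b)\le4\beta(s-t)^2$.
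\end{proof}

\subsubsection*{Splitting into Loss Levels}
Let $G_u$ be the supremum of $|\Lc^\ell_\Dc(f)-\Lc^\ell_S(f)|$ over all $f$ with $\Lc^\ell_\Dc(f),\Lc^\ell_S(f)\le u$.

\begin{lemma}\label{lem:level}
For $u\in(0,1]$ and $z\ge1$, with probability at least $1-e^{-z}$,
\[
G_u\le c\left(\Delta(u)+\min\{u,\sqrt{uz/n}\}\right).
\]
\end{lemma}
\begin{proof}
Since $G_u\le u$, we may assume that $\eta=\Delta(u)/u\le1/2$ and that $F=\{f:\Lc^\ell_\Dc(f)\le u\}$ is nonempty. Take $\chi$ from Lemma~\ref{lem:smooth} and put $Z=\sup_{f\in F}|\Lc^\chi_\Dc(f)-\Lc^\chi_S(f)|$. As $0\le\ell+u-\chi\le\eta(\ell+u)$, we have $G_u\le Z+2\eta u$.

For $f\in F$, the variable $\chi(yf(x))$ lies in $[0,2]$, has mean at most $2u$ and has second moment at most $4u$. Let $X_f=\sum_ig_i\chi(y_if(x_i))$ and fix $f_0\in F$. Gaussian symmetrization~\cite{LT} gives
\[
\E Z\le\frac cn\,\E\sup_{f\in F}|X_f|\le\frac cn\Big(\E|X_{f_0}|+2\,\E\sup_{f\in F}X_f\Big).
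\]
Conditionally on $S$, apply Theorem~\ref{thm:contraction} with $V=n(2u+Z)$ and $\Lambda+1\le3n\eps$. By Jensen's inequality,
\[
\E Z\le c\sqrt{u/n}+c\eta\sqrt{u(2u+\E Z)},
\]
and therefore $\E Z\le c(\eta u+\sqrt{u/n})$. Talagrand's inequality~\cite{Bousquet} gives $Z\le2\E Z+c(\sqrt{uz/n}+z/n)$ with probability at least $1-e^{-z}$. This proves the lemma when $z/n\le u$. When $z/n>u$, use $G_u\le u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:floor} and $\eps\ge\ln(2)/n$, the bound in Lemma~\ref{lem:level} is at most $c\sqrt z\,\Delta(u)$. Integrating the tail gives $\Gap_\ell(u)\le\E G_u\le c\Delta(u)$, which is (a).

For (b), apply the lemma with $u_k=2^{-k}$ and $z=\ln(1/\delta)+k+1$ for every integer $k\ge0$. The failure probabilities sum to less than $\delta$. Since $k+1\le2\ln(e/u_k)$, inequality~\eqref{eq:floor} absorbs the term $k+1$, leaving $G_{u_k}\le c(\Delta(u_k)+\sqrt{u_k\ln(1/\delta)/n})$. For a general $u$, choose $u_k\in[u,2u)$ and use $G_u\le G_{u_k}$ and $\Delta(u_k)\le2\Delta(u)$.
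\end{proof}

\subsection{Proof}\label{sec:core}
We turn to Theorem~\ref{thm:contraction}. As $J$ is homogeneous of degree one, we may assume $\beta=1$. Let $a=\chi_i(s)\ge b=\chi_i(t)$. The hypothesis implies $a-b\le\sqrt a\,|s-t|$, and we record three consequences:
\begin{align}
&a\le2b+(s-t)^2,\label{eq:F1}\\
&\min\{\chi_i,\omega\}\text{ is $\sqrt\omega$-Lipschitz for every }\omega\ge0,\label{eq:F2}\\
&(s-t)^2\ge\tfrac a4\ln(ea/b)\quad\text{if }a\ge2b.\label{eq:F3}
\end{align}
The first is the AM--GM inequality. The second holds because $(a-b)/\sqrt a$ increases with $a$. The third is immediate from the definition of $J$. The functions $\chi_i$ are continuous, so we may assume that $T$ is finite.

Put $\tau_j=2^{3-j}$. A \emph{description tree} is a rooted tree with levels $0,\dots,m+1$ whose leaves all lie at level $m+1$ and are the elements of $T$. It carries the following data.
\begin{itemize}
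\item Each node $\nu$ has a length $\lambda_\nu\ge0$, and $\sum e^{-\lambda_\nu}\le1$ over the children of any node.
\item Each inner node has a center $\hat v_\nu\in\Kc$ and a weight increment $\alpha_\nu\in\R_{\ge0}^n$.
\end{itemize}
For $v\in T$, let $\nu_0,\dots,\nu_{m+1}$ be the path from the root to $v$, and write $\lambda_j,\hat v_j,\alpha_j$ for the data at $\nu_j$. Define
\begin{gather*}
\omega_j=\sum_{l\le j}\alpha_l,\qquad
D_j(v)=\Big(\sum_i(\chi_i(v_i)-\omega_{j,i})_+^2\Big)^{1/2},\qquad
\Gamma(v)=\sum_{j=0}^{m+1}\tau_j\lambda_j,\\
P(v)=\sum_{j=0}^m\left[\sum_i\alpha_{j,i}\Big(1+\frac{(v_i-\hat v_{j,i})^2}{\tau_j}\Big)+\frac{D_j(v)^2}{\tau_{j+1}}\right].
\end{gather*}

\begin{lemma}\label{lem:tree}
There is a random description tree such that every $v\in T$ satisfies $\E\,\Gamma(v)\le c(\Lambda+1)$ and, almost surely, $P(v)\le cV$.
\end{lemma}

Given a tree, take independent standard Gaussians $\xi_{\nu,i}$ and $\zeta_\nu$, and define
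\[
Y_v=\sum_{j=0}^m\left[\sum_i\xi_{\nu_j,i}\sqrt{\alpha_{j,i}}\,(v_i-\hat v_{j,i})+\zeta_{\nu_{j+1}}D_j(v)\right].
\]

\begin{lemma}\label{lem:gauss}
For every fixed description tree and every $\eta>0$,
\[
\E\max_{v\in T}\big[\eta Y_v-\Gamma(v)-\eta^2P(v)\big]\le\Lambda+16.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Let $X_v=\sum_ig_i\chi_i(v_i)$, and draw the tree of Lemma~\ref{lem:tree} independently of $g$. Condition on the tree. For distinct $v,v'\in T$, let $j\le m$ be the last level at which their paths agree. Split $\chi_i$ as $\min\{\chi_i,\omega_{j,i}\}+(\chi_i-\omega_{j,i})_+$. By~\eqref{eq:F2},
\[
\E(X_v-X_{v'})^2\le3\Big(\sum_i\omega_{j,i}(v_i-v_i')^2+D_j(v)^2+D_j(v')^2\Big)\le3\,\E(Y_v-Y_{v'})^2.
\]
For the last inequality, count the variables $\xi$ at the common nodes, where the centers cancel, and the two variables $\zeta$ at level $j+1$.

The Sudakov--Fernique inequality states that, of two centered Gaussian processes, the one with larger increments has the larger expected maximum. This remains true after the same deterministic function is added to both~\cite{Vitale}. With Lemmas~\ref{lem:tree} and~\ref{lem:gauss}, we obtain
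\[
\E_g\max_v\Big[\frac{\eta X_v}{\sqrt3}-\Gamma(v)\Big]\le\E_{\xi,\zeta}\max_v\big[\eta Y_v-\Gamma(v)\big]\le\Lambda+16+c\eta^2V.
\]
Now average over the tree. A maximizer $v^*$ of $X_v$ can be chosen as a function of $g$ alone, so $\E\,\Gamma(v^*)\le c(\Lambda+1)$. Hence $\eta\,\E\max_vX_v\le c(\Lambda+1+\eta^2V)$. Take $\eta=\sqrt{(\Lambda+1)/V}$.
\end{proof}

\section{Conclusion}
The tradeoff in~\eqref{eq:LS}, applied to the best pair of margins, determines the generalization gap under every bounded loss. Its proof uses only strong convexity, and so covers kernel predictors as well.

Three questions remain. Our lower bound does not cover pairs of margins near $\pm1$ or parameters violating~\eqref{eq:range}, where smaller gaps are possible. We do not know whether $\ln|\Hc|$ can be replaced by the VC dimension for all losses. Finally, we use the same loss for training and testing, and it would be interesting to characterize arbitrary pairs of losses.

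\section{Discretizing at All Scales}\label{sec:tree}
This section proves Lemma~\ref{lem:tree}. Choose $m\ge0$ with $\tau_{m+1}\ln|T|\le1$. We encode each $v\in T$ by one message for each stage $j=0,\dots,m$. All encodings use the same infinite array of independent uniform random variables.

\subsection{The Encoding}
Maintain a vector $z\in\R^n$, initially zero and never reset, and let $\hat v$ be the unique maximizer of $\langle z,\cdot\rangle-R$ on $\Kc$. Put $\omega_{-1}=0$. In stage $j$, write $\tau=\tau_j$, and let $d_i(t)$ be the distance from $t$ to $\{\chi_i\ge\tau\}$, which is infinite if this set is empty. From the current $\hat v$, compute
\[
\alpha_i=\big(2\chi_i(\hat v_i)-\omega_{j-1,i}\big)_+\mathbf 1\{\chi_i(\hat v_i)\ge\tau\},\qquad
\gamma_i=\tau e^{-16d_i(\hat v_i)^2/\tau},\qquad
w_i=\alpha_i+\gamma_i,
\]
and put $W=\sum_iw_i$. For each nonzero integer $k$, let $A_k=\{i:(v_i-\hat v_i)/(k\sqrt\tau)\ge1\}$. The stage ends as soon as
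\begin{equation}\label{eq:stop}
\sum_{i\in A_k}w_i\le e^{-18k^2}W\qquad\text{for all }k\ne0.
\end{equation}
Otherwise we make an \emph{update}:
\begin{enumerate}
\item Take the first $k$, in a fixed order, that violates~\eqref{eq:stop}.
\item Use the next unused row of the array to generate independent indices $I_1,I_2,\dots$ with distribution $w/W$. Let $G$ be the first position with $I_G\in A_k$.
\item Append $(k,G)$ to the message, add $k\sqrt\tau$ to coordinate $I_G$ of $z$, and recompute $\hat v$ and the weights.
\end{enumerate}
Denote the values at the end of the stage by $\hat v_j,\alpha_j,\gamma_j,w_j,W_j$, and put $\omega_j=\omega_{j-1}+\alpha_j$.

Given the array, the messages determine all these values without further knowledge of $v$. We may therefore take the nodes at level $j$ to be the sequences of messages from stages $0,\dots,j$ that occur for some $v\in T$. Stage zero makes no update, since $\sqrt{\tau_0}>2$, so there is a single root. Attach each $v$ as a leaf below its node at level $m$, with length $\ln|T|$. An inner node gets the length
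\[
\lambda_\nu=\ln2+\sum_{(k,G)\text{ in its last message}}\ln(16k^2G^2).
\]
Since $\sum_{k\ne0}\sum_{G\ge1}(16k^2G^2)^{-1}<1/2$, the sum of $e^{-\lambda_\nu}$ over all possible last messages is at most one.

\subsection{Bounding the Lengths}
Consider the potential $\Phi(z)=R(v)+\max_{v'\in\Kc}[\langle z,v'-v\rangle-R(v')]$. It is nonnegative, and $\Phi(0)\le\Lambda$. An update adds $\sigma=k\sqrt\tau$ to a coordinate $i$ with $\sigma(v_i-\hat v_i)\ge\sigma^2$. By~\eqref{eq:strong}, it changes $\Phi$ by at most
\[
\max_{x\in\R}\big[\sigma(\hat v_i+x-v_i)-x^2/2\big]\le-\sigma^2/2.
\]
Thus the sum of $k^2\tau$ over all updates in all stages is at most $2\Lambda$. In particular, every stage ends.

Whether an update occurs, and its values of $k$ and $\tau$, are determined by the earlier rows of the array. Given these rows, $G$ is geometric with mean at most $e^{18k^2}$. By Jensen's inequality, $\ln(16k^2G^2)$ has conditional mean at most $40k^2$. Since $\sum_j\tau_j\le16$,
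\[
\E\,\Gamma(v)\le80\Lambda+16\ln2+1.
\]

\subsection{Bounding the Weights}
Write $r_{j,i}=v_i-\hat v_{j,i}$ and $b_i=\chi_i(v_i)$. Call $(j,i)$ \emph{good} if $|r_{j,i}|<\sqrt{\tau_j}$. The stopping rule~\eqref{eq:stop} gives
\begin{equation}\label{eq:subgauss}
W_j\le2\sum_{i:\,(j,i)\text{ good}}w_{j,i},\qquad
\sum_iw_{j,i}\,e^{17r_{j,i}^2/\tau_j}\le\Big(e^{17}+2\sum_{k\ge1}e^{17(k+1)^2-18k^2}\Big)W_j\le cW_j.
\end{equation}
We first show that $\sum_jW_j\le cV$. By~\eqref{eq:subgauss}, it suffices to fix $i$ and bound the sum of $\alpha_{j,i}+\gamma_{j,i}$ over good pairs by $cb_i$.

Suppose that $(j,i)$ is good and $\alpha_{j,i}>0$. Then $a=\chi_i(\hat v_{j,i})$ satisfies $a\ge\tau_j>r_{j,i}^2$, so~\eqref{eq:F3} forces $a\le e^3b_i$. Hence $\omega_{j,i}=2a\le2e^3b_i$. Applying this to the last such $j$ shows that the good increments sum to at most $2e^3b_i$.

Next, $\gamma_{j,i}\le\tau_j$, so the stages with $\tau_j<2b_i$ contribute at most $4b_i$. If $\tau_j\ge2b_i$, then~\eqref{eq:F3} gives $d_i(v_i)^2\ge(\tau_j/4)\ln(\tau_j/b_i)$ in stage $j$. For a good pair we have $d_i(\hat v_{j,i})^2\ge d_i(v_i)^2/2-\tau_j$, and therefore $\gamma_{j,i}\le e^{16}b_i^2/\tau_j$. These terms sum to at most $e^{16}b_i$. This proves $\sum_jW_j\le cV$.

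Since $\alpha_{j,i}\le w_{j,i}$, inequality~\eqref{eq:subgauss} now bounds the first part of $P(v)$ by $cV$. It remains to bound $\sum_jD_j(v)^2/\tau_j$. The pairs with $b_i<\tau_j$ contribute at most
\[
\sum_i\sum_{j:\,\tau_j>b_i}b_i^2/\tau_j\le2V.
\]
For the other pairs, $d_i(\hat v_{j,i})\le|r_{j,i}|$. The construction ensures $2\chi_i(\hat v_{j,i})\le\omega_{j,i}+2\tau_j$, so by~\eqref{eq:F1},
\[
\frac{(b_i-\omega_{j,i})_+^2}{\tau_j}\le\frac{(2\tau_j+r_{j,i}^2)^2}{\tau_j}\le4\tau_je^{r_{j,i}^2/\tau_j}\le4\gamma_{j,i}e^{17r_{j,i}^2/\tau_j}.
\]
By~\eqref{eq:subgauss}, these terms sum to at most $c\sum_jW_j\le cV$. Since $\tau_{j+1}=\tau_j/2$, Lemma~\ref{lem:tree} follows.\qed

\section{Gaussian Bounds}\label{sec:gauss}
This section proves Lemma~\ref{lem:gauss}. We start with the effect of a single Gaussian.

\begin{lemma}\label{lem:one}
Let $U$ be concave and continuous on $\Kc$, and put $M=\max(U-R)$. Let $w\ge0$, $\tau>0$ and $b\in\R$, fix a coordinate $i$, and let $\xi$ be a standard Gaussian. Then
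\[
M'=\max_{v\in\Kc}\Big[U(v)-R(v)+\xi\sqrt w\,(v_i-b)-w\Big(1+\frac{(v_i-b)^2}{\tau}\Big)\Big]
\]
satisfies $\E e^{M'/\tau}\le e^{M/\tau}$.
\end{lemma}
\begin{proof}
Let $v^*$ maximize $Q(v)=U(v)-R(v)-w(v_i-b)^2/\tau$. The argument for~\eqref{eq:strong}, with the curvature of the last term included, gives
\[
Q(v)\le Q(v^*)-\Big(\frac12+\frac w\tau\Big)(v_i-v_i^*)^2.
\]
Put $A=\sqrt w\,(v^*_i-b)/\tau$ and $\sigma=w/(\tau+2w)\le1/2$. Then $Q(v^*)\le M-\tau A^2$. Maximizing over $v_i-v_i^*$ yields
\[
\frac{M'}\tau\le\frac M\tau-A^2-\frac w\tau+A\xi+\frac{\sigma\xi^2}2.
\]
Finally, $\E e^{A\xi+\sigma\xi^2/2}=(1-\sigma)^{-1/2}e^{A^2/(2-2\sigma)}\le e^{\sigma+A^2}$, and $\sigma\le w/\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For a node $\nu$ at level $j$, define a random concave function on all of $\Kc$ by
\[
\psi_\nu(v)=\sum_i\left[\eta\,\xi_{\nu,i}\sqrt{\alpha_{\nu,i}}\,(v_i-\hat v_{\nu,i})-\eta^2\alpha_{\nu,i}\Big(1+\frac{(v_i-\hat v_{\nu,i})^2}{\tau_j}\Big)\right]+\tau_j\Big(\frac{\zeta_\nu^2}4-1-\lambda_\nu\Big),
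\]
where the sum over $i$ is omitted at leaves. Let $U_\nu$ be the sum of these functions along the path from the root to $\nu$, and put
\[
M_\nu=\max_\Kc(U_\nu-R),\qquad F_j=\tau_j\ln\sum_{\nu\text{ at level }j}e^{M_\nu/\tau_j}.
\]
Condition on the Gaussians at levels $0,\dots,j-1$, and let $\nu$ be a node at level $j$ with parent $\pi$. Apply Lemma~\ref{lem:one} to one coordinate at a time, with $w=\eta^2\alpha_{\nu,i}$. Together with $\E e^{\zeta_\nu^2/4}=\sqrt2<e$, this gives
\[
\E e^{M_\nu/\tau_j}\le e^{-\lambda_\nu}e^{M_\pi/\tau_j}.
\]
Summing over $\nu$ and using Jensen's inequality, we get, under the same conditioning,
\[
\E F_j\le\tau_j\ln\sum_{\pi\text{ at level }j-1}e^{M_\pi/\tau_j}\le F_{j-1}.
\]
The last step holds because $\tau_j\le\tau_{j-1}$ and the $p$-norm of a vector is nonincreasing in $p>0$. At the root, the same argument with $\max(-R)\le0$ in place of $M_\pi$ gives $\E F_0\le0$. Hence $\E F_{m+1}\le0$.

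For $v\in T$ we have $\eta\zeta_{\nu_{j+1}}D_j(v)-\eta^2D_j(v)^2/\tau_{j+1}\le\tau_{j+1}\zeta_{\nu_{j+1}}^2/4$. Consequently,
\[
\eta Y_v-\Gamma(v)-\eta^2P(v)\le U_{\nu_{m+1}}(v)+\sum_j\tau_j\le F_{m+1}+\Lambda+16.
\]
Take the maximum over $v$ and then the expectation.
\end{proof}

\section{Lower Bound}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. Since the loss may be discontinuous, we have to realize the margins $s$ and $t$ exactly. We use nets to place points in a convex hull, as in~\cite{Naszodi}.

\begin{lemma}\label{lem:realize}
Let $N\ge c$ and $m\le4\sqrt N$, and let $s\ne t$ lie in $[-1/2,1/2]$. There is a set $\Hc_0\subseteq\{-1,+1\}^m$ of size at most $N/2$ whose convex hull contains every $v\in\{s,t\}^m$ with at most $\ln(N)/(8(s-t)^2)$ coordinates equal to $s$.
\end{lemma}
\begin{proof}
Let $\Pi$ and $Q$ be the product distributions on $\{-1,+1\}^m$ with means $(t,\dots,t)$ and $v$. For $z\ne0$, let $X=\langle z,h-v\rangle$. Under $Q$, each $h_i-v_i$ is centered, is bounded by $3/2$ in absolute value, and has variance at least $3/4$. It follows that $\E X^4\le3(\E X^2)^2$. H\"older's inequality gives $(\E|X|)^2\ge\E X^2/3$, and hence $Q(X\ge0)\ge(\E X_+)^2/\E X^2\ge1/12$. Moreover,
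\[
\E_\Pi\Big(\frac{dQ}{d\Pi}\Big)^2=\prod_i\Big(1+\frac{(v_i-t)^2}{1-t^2}\Big)\le N^{1/6}.
\]
By Cauchy--Schwarz, $\Pi(X\ge0)\ge\sigma$, where $\sigma=N^{-1/6}/144$.

Halfspaces in $\R^m$ have VC dimension $m+1$. By the $\eps$-net theorem~\cite{BEHW}, some $\Hc_0\subseteq\{-1,+1\}^m$ of size at most $c(m/\sigma)\ln(1/\sigma)\le N/2$ meets every closed halfspace of $\Pi$-measure at least $\sigma$. No hyperplane strictly separates $v$ from $\Hc_0$, so $v$ lies in its convex hull.
\end{proof}

\begin{lemma}\label{lem:bins}
Let $n_1,\dots,n_r$ count how many of $n$ independent samples fall on each of $r\ge2$ points of probability $\mu$. With $\lambda=n\mu$,
\[
\E\big[\lambda-\min_in_i\big]\ge c^{-1}\min\{\lambda,\sqrt{\lambda\ln r}\}.
\]
\end{lemma}
\begin{proof}
The left side is at least $\frac12\E|n_1-n_2|$. This difference has second moment $2\lambda$ and fourth moment at most $2\lambda+12\lambda^2$, so H\"older's inequality gives $\frac12\E|n_1-n_2|\ge\lambda/\sqrt{1+6\lambda}$. That suffices when $z=\min\{\lambda,\ln r\}$ is at most $576$.

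Otherwise put $\sigma=\frac16\sqrt{z/\lambda}$. The reverse Chernoff bound~\cite{KY} states that $\Pr[n_i\le(1-\sigma)\lambda]\ge e^{-9\sigma^2\lambda}$ when $\sigma,\mu\le1/2$ and $\sigma^2\lambda\ge3$. Here this probability is at least $r^{-1/4}$. Multinomial counts are negatively associated~\cite{JP}, so all counts exceed $(1-\sigma)\lambda$ with probability at most $(1-r^{-1/4})^r\le1/2$. The left side is therefore at least
\[
\tfrac12\sigma\lambda-\E|n_1-\lambda|\ge\tfrac1{12}\sqrt{\lambda z}-\sqrt\lambda\ge\tfrac1{24}\sqrt{\lambda z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
k_0=\Big\lfloor\frac{\ln N}{8(s-t)^2}\Big\rfloor,\qquad
r_0=\Big\lfloor\frac{2p_t}{p_s}\Big\rfloor,\qquad
k=\min\{k_0,\lceil np_s\rceil\},\qquad
r=\min\{r_0,n\}.
\]
Then $k\ge1$ and $r\ge2$. By~\eqref{eq:range}, the number $m=kr$ satisfies $m\le\min\{4n,k_0r_0\}\le4\sqrt N$.

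The domain is $\{0,1,\dots,m\}$ and all labels are $+1$. Each of the points $1,\dots,m$ has probability $\mu=p_s/(8k)$. Their total probability is at most $p_t/4$, and the point $0$ gets the rest. Let $\Hc=\{-1,+1\}\times\Hc_0$, with $\Hc_0$ from Lemma~\ref{lem:realize}, and choose $t_0$ with $\ell(t_0)\le u/2$.

Divide $1,\dots,m$ into $k$ fixed groups of size $r$. Given $S$, let $A$ contain one least sampled point from each group. Some $f\in\Cc(\Hc)$ equals $t_0$ at $0$, equals $s$ on $A$ and equals $t$ elsewhere. Its true loss is at most
\[
u/2+p_s\ell(s)/8+p_t\ell(t)/4\le u.
\]
The function $\ell\circ f$ is the sum of $(\ell(s)-\ell(t))\mathbf 1_A$ and a function that does not depend on $S$. The second summand contributes nothing to the expected gap. So Lemma~\ref{lem:bins}, applied to each group, gives
\[
\Gap_\ell(u)\ge c^{-1}\big(\ell(s)-\ell(t)\big)\min\left\{p_s,\sqrt{\frac{p_sk\ln r}{n}}\right\}.
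\]
If $k<k_0$ or $r<r_0$, then $k\ge np_s/2$, and the minimum is at least $p_s/2$. Otherwise $k\ge\ln(N)/(16(s-t)^2)$ and $\ln r\ge\frac13\ln(ep_t/p_s)$. In both cases the theorem follows.
\end{proof}

\appendix
\section{Additional Proofs}
\subsection{Evaluating the Formula}
\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We always have $\Delta_\ell\le u$. For a power of the ramp, put $d=|s-t|/\theta$ and $a=\ell(s)$.

If $q\le1$, then $\ell(s)-\ell(t)\le d^q$. Since $p_s\ln(e/p_s)\le1$, we get $\Delta_{s,t}\le d^q\min\{1,\sqrt\rho/d\}\le\rho^{q/2}$.

If $q\ge1$, then $\ell(s)-\ell(t)\le qa^{1-1/q}d$, so
\[
\Delta_{s,t}^2\le q^2\rho\,a^{2-2/q}p_s\ln(e/p_s).
\]
For $q<2$, substitute $a=zu$ and note that $z^{2-2/q}\ln(e(1+z))/(1+z)$ is bounded. For $q\ge2$, use $a^{2-2/q}p_s\le u$ and $p_s\ge u/2$.

For the three matching lower bounds, take $t=\theta$ and choose $s\in[0,\theta)$ with $\ell(s)$ equal to $\min\{u,\rho^{q/2}\}$, $u$ and $1$, respectively.

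For the logistic loss, $B=1/\theta$ and $|\phi'|=(1-e^{-\phi})/\theta\le\min\{1,\phi\}/\theta$. So for every $u\ge\phi(1)$, both $\ell+u$ and $\ln(\ell+u)$ are $1/\theta$-Lipschitz. Since $J(a,b)\le2(a-b)\ln(a/b)$, identity~\eqref{eq:DeltaJ} gives $\Delta_\ell\le\sqrt{2u\rho}$. The pair $s=0$, $t=\theta$ gives the lower bound for $u\le1$.

To prove~\eqref{eq:logistic}, we may assume $\Lc^\phi_\Dc(f)\ge\Lc^\phi_S(f)$. Apply Theorem~\ref{thm:upper}(b) with $u=\max\{\phi(1),\Lc^\ell_\Dc(f)\}$, which is at most $\min\{B,\Lc^\phi_\Dc(f)\}$. This gives
\[
\Lc^\phi_\Dc(f)-\Lc^\phi_S(f)\le c\sqrt{\Lc^\phi_\Dc(f)\,\kappa},
\]
and solving the quadratic inequality finishes the proof.
\end{proof}

\subsection{Linear and Kernel Predictors}
\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Let $R(v)$ be the minimum of $\|w\|_2^2/2$ over all $w$ with margin vector $v$. This shows that the margin vectors form a $1/2$-regular set. The proof of Theorem~\ref{thm:upper} used only regularity and the inequalities $\Lambda+1\le3n\eps$ and $\eps\ge\ln(2)/n$, so it applies unchanged.

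For the lower bound, we may take $s,t,t_0\in[-1/4,1/4]$. Repeat the proof of Theorem~\ref{thm:lower} with $k_0=\lfloor1/(4(s-t)^2)\rfloor\ge1/(8(s-t)^2)$. In place of Lemma~\ref{lem:realize}, take orthonormal vectors $e_0,\dots,e_{m+1}$. Represent the point $0$ by $e_{m+1}$ and each point $i\ge1$ by $(e_0+e_i)/\sqrt2$. The vector
\[
w=\sqrt2\,t\,e_0+\sqrt2\,(s-t)\sum_{i\in A}e_i+t_0e_{m+1}
\]
has the required margins, and $\|w\|_2^2\le1/8+1/2+1/16<1$.
\end{proof}

\end{document}
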